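# Intermittent Cointegration in a Nonlinear SVAR with Stable Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit theory of the cointegrated censored and kinked SVAR assumes a bound on a joint spectral radius. Yet its limits, including the dual linear process approximation of Duffy and Jiao (2026), are well defined whenever each regime separately satisfies Johansen's conditions. We ask what happens when the bound is dropped. We first show that the equilibrium errors respond stably to shocks if and only if every noise-free trajectory converges. This strictly weaker condition suffices for the approximation and for the modified Breitung test. We then allow the noise-free system to have cycles or other attractors, requiring convergence only when the trend is zero. Each excursion of the limiting trend then selects its dynamics independently, and every attractor has positive probability. The system is cointegrated on some excursions, and is out of equilibrium by order $n^{1/2}$ on the others. The fraction of time spent in equilibrium follows a generalised arcsine law, and the size of the modified Breitung test can be arbitrarily close to one. A test computed on the longest spells within a regime remains pivotal and consistent.

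## 1 Introduction

Whether a linear VAR is cointegrated can be read from its autoregressive roots and the rank of its long-run matrix (Johansen, 1995). Duffy, Mavroeidis and Wycherley (2025; henceforth DMW) extend this theory to the censored and kinked SVAR (CKSVAR) of Mavroeidis (2021), whose coefficients depend on the sign of one of the series, $y_t$. Duffy and Mavroeidis (2024) treat a wider class of nonlinear SVARs. Duffy and Jiao (2026; henceforth DJ) provide a law of large numbers (LLN) for the CKSVAR, and a test for the number of its common trends. All three papers require a joint spectral radius (JSR) to be less than one, so that the system is stable under arbitrary switching between regimes.

The LLN of DJ makes this requirement look dispensable. It approximates the equilibrium errors by one of two stationary linear processes, according to the sign of $y_t$. Both processes exist as soon as each regime satisfies Johansen's conditions, and an integrated series seldom changes sign. Is the approximation therefore valid whenever the two processes exist and the system does not explode? If not, what replaces it?

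The first question has a negative answer. Consider

$$\Delta y_t=-\tfrac94\Delta y^+_{t-1}-\tfrac{27}{16}\Delta y^+_{t-2}-\tfrac{27}{64}\Delta y^+_{t-3}+u_t,\tag{1.1}$$

where $y_t^+=\max\{y_t,0\}$ and $u_t$ is Gaussian white noise. This is a random walk below zero and an ARIMA(3,1,0) above zero, and $\max_{t\le n}|y_t|=O_p(n^{1/2})$. On some excursions of its stochastic trend, it behaves as DJ describe. On others, it locks into a three-period cycle whose amplitude is proportional to the trend.

This paper develops the general theory behind the example. Theorem 3.1 replaces the JSR bound by a necessary and sufficient condition for stability. Theorem 3.2, the main result, shows how the process chooses among the attractors of the noise-free system when that condition fails. The attractors may be of any kind. Theorem 3.3 gives the resulting LLN, and an exact criterion for the functional limit theorem of DMW. Theorems 4.1 and 4.2 concern inference on the number of common trends.

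The closest econometric antecedent is Bykhovskaya and Duffy (2024, Rem. 3.1(ii)). For the dynamic Tobit, they show by example that the root condition permits explosions and that the JSR bound is not necessary, and they leave a necessary condition open. Their model has a trend on one side of the threshold only, whereas ours has one on both. The use of the noise-free system to establish stability goes back to Chan and Tong (1985). Cointegration over part of a sample is usually modelled through structural breaks (e.g. Kvist and Vera-Valdés, 2026); here it arises with constant parameters.

It is known that stable linear regimes can coexist with cycles (e.g. Heath, Carrasco and de la Sen, 2015). Dutta et al. (1999) observed that, when a parameter of a piecewise smooth map is swept through a 'border collision', small noise makes the choice of attractor unpredictable. The same mechanism operates here, with the stochastic trend as the parameter. Our limit process, Walsh's Brownian motion, is also the limit of random walks that are perturbed near the origin (Harrison and Shepp, 1981; Pavlyukevich and Pilipenko, 2024), and we identify it by the martingale method of the latter paper. There the rays are built into the state space. Here they are generated by the dynamics, and we must prove that their weights exist and are positive.

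Section 2 sets out the model, Section 3 the limit theory, and Section 4 the tests. Section 5 concludes. Proofs appear in the appendices.

*Notation.* $[a]_+=\max\{a,0\}$ and $[a]_-=\min\{a,0\}$. Zero has sign $+$, and $\mathbf 1^\pm(y)$ indicates that $y$ has sign $\pm$. $e_1$ is the first unit vector, and $v_{-1}$ omits the first element of $v$. The symbol $\rightsquigarrow$ denotes weak convergence, in the uniform topology for processes, and 'w.p.a.1' means with probability approaching one. $C$ and $c$ are generic positive constants.

## 2 Model: the CKSVAR with stable regimes

### 2.1 Framework

Let $z_t=(y_t,x_t^\top)^\top\in\mathbb R^p$ and $z_t^*=(y_t^+,y_t^-,x_t^\top)^\top$, where $y_t^\pm=[y_t]_\pm$. We consider the canonical CKSVAR

$$z_t=c_0+\sum_{i=1}^k\Phi_iz^*_{t-i}+u_t,\qquad \Phi_i=[\phi_i^+,\phi_i^-,\Phi_i^x].\tag{2.1}$$

A structural CKSVAR reduces to this form by an invertible linear transformation of $z_t^*$ that preserves the sign of $y_t$ (DJ, Sec. 2.2). Put $\Phi^\pm(\mathfrak z)=I_p-\sum_i[\phi_i^\pm,\Phi_i^x]\mathfrak z^i$ and $\Pi^\pm=-\Phi^\pm(1)=[\pi^\pm,\Pi^x]$.

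**Assumption DGP.** The initial values are non-random. $\{u_t\}_{t\in\mathbb Z}$ is i.i.d. with mean zero, positive definite variance $\Sigma_u$, and $\mathbb E\|u_t\|^{2+\delta}<\infty$ for some $\delta\in(0,1]$.

**Assumption REG.**

1. Each of $\det\Phi^\pm(\mathfrak z)$ has $q\ge1$ unit roots, and its other roots lie outside the unit circle.
2. $\Pi^+$, $\Pi^-$ and $\Pi^x$ have rank $r=p-q$, and $c_0\in\operatorname{sp}\Pi^x$.
3. $\det G^+\cdot\det G^->0$, for $G^\pm$ as in (2.2) below.

These are the conditions CVAR, CO(ii).1, CO(ii).3 and DET of DJ. Their JSR condition, CO(ii).2, is omitted. **DGP and REG are maintained throughout.**

By REG.2, we may write $\pi^\pm=\Pi^x\theta^\pm$ and $\Pi^x=\alpha\beta_x^\top$, where $\alpha$ and $\beta_x$ have full column rank $r$. Shifting $x_t$ by a constant, we may also take $c_0=0$. Let $\beta^{\pm\top}=\beta_x^\top[\theta^\pm,I]$, $\beta^{*\top}=\beta_x^\top[\theta^+,\theta^-,I]$ and $\Gamma_i=-\sum_{j>i}\Phi_j$. Define $\Gamma^*=[\gamma^+,\gamma^-,\Gamma^x]$ by $\Gamma^*z^*=z-\sum_{i=1}^{k-1}\Gamma_iz^*$, and set

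$$\Gamma^\pm=[\gamma^\pm,\Gamma^x],\qquad\beta_\perp^\pm=\begin{bmatrix}1&0\\-\theta^\pm&\beta_{x,\perp}\end{bmatrix},\qquad G^\pm=\alpha_\perp^\top\Gamma^\pm\beta_\perp^\pm.\tag{2.2}$$

With $\xi_t=\beta^{*\top}z_t^*$, the model becomes

$$\Delta z_t=\alpha\xi_{t-1}+\sum_{i=1}^{k-1}\Gamma_i\Delta z^*_{t-i}+u_t.\tag{2.3}$$

We refer to $\boldsymbol\xi_t=(\xi_t^\top,\Delta z_t^{*\top},\dots,\Delta z_{t-k+2}^{*\top})^\top$ as the *equilibrium errors*.

### 2.2 Common trends and the skeleton

By (2.3),

$$\psi_t=\alpha_\perp^\top\Big(z_t-\sum_{i=1}^{k-1}\Gamma_iz^*_{t-i}\Big)=\alpha_\perp^\top\Gamma^*z_t^*+O(\|\boldsymbol\xi_t\|)\tag{2.4}$$

is a random walk with increments $\alpha_\perp^\top u_t$. The matrices $G^\pm$ differ only in their first columns. By Cramer's rule and REG.3, the first rows of their inverses are therefore positive multiples of one another. We may thus normalise $\alpha_\perp$ so that $\alpha_\perp^\top\Sigma_u\alpha_\perp=I_q$ and $e_1^\top(G^\pm)^{-1}=\omega^\pm e_1^\top$, with $\omega^\pm>0$.

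Then $n^{-1/2}\psi_{\lfloor n\lambda\rfloor}\rightsquigarrow W(\lambda)$, a standard Brownian motion. We call $s_t=e_1^\top\psi_t$ the *trend*. Its increments $\varepsilon_t=\vartheta^\top u_t$, where $\vartheta=\alpha_\perp e_1$, have unit variance.

The constant solutions of (2.3) with $u_t\equiv0$, or *steady states*, are exactly the points

$$\bar z(\psi)=\beta_\perp^\pm(G^\pm)^{-1}\psi,\qquad\pm e_1^\top\psi\ge0.$$

The two formulas agree when $e_1^\top\psi=0$, and the first element of $\bar z(\psi)$ is $\omega^\pm e_1^\top\psi$. Under the JSR condition, DMW prove that

$$\max_{t\le n}\|\boldsymbol\xi_t\|=o_p(n^{1/2}),\qquad n^{-1/2}z_{\lfloor n\lambda\rfloor}\rightsquigarrow Z(\lambda):=\bar z(W(\lambda)).\tag{2.5}$$

Let $\mathbf z_t$ stack $z_t,\dots,z_{t-k+1}$. Let $\mathcal X\subset\mathbb R^{kp}$ be the $(q-1)$-dimensional space of shifts that add the same $v\in\ker\beta_x^\top$ to every lag of $x$. These shifts commute with the dynamics, and leave $y_t$, $s_t$ and $\boldsymbol\xi_t$ unchanged. The projection $\zeta_t$ of $\mathbf z_t$ onto $\mathbb S=\mathcal X^\perp$ is therefore a Markov chain,

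$$\zeta_t=F(\zeta_{t-1})+Qu_t.$$

The map $F$, which we call the *skeleton*, is continuous, piecewise linear and positively homogeneous. So are the maps defined by $s_t=s(\zeta_t)$ and $\boldsymbol\xi_t=\boldsymbol\xi(\zeta_t)$. Moreover, $s(F(\zeta))=s(\zeta)$ and $s(\zeta+Qu)=s(\zeta)+\vartheta^\top u$.

Let $F_\pm$ and $\Xi_\pm$ be the linear maps that agree with $F$ and $\boldsymbol\xi(\cdot)$ when all $k$ values of $y$ have sign $\pm$. The two linear processes of DJ are

$$\boldsymbol\xi_t^\pm=\sum_{j=0}^\infty\Xi_\pm F_\pm^jQu_{t-j}.\tag{2.6}$$

These series converge under REG alone (Lemma A.1). The following conditions will be imposed only where stated.

**Assumption SKEL.** $\boldsymbol\xi(F^t(\zeta))\to0$ for every $\zeta\in\mathbb S$.

**Assumption ZERO.** $\boldsymbol\xi(F^t(\zeta))\to0$ for every $\zeta$ with $s(\zeta)=0$.

**Assumption DEN.** $u_t$ has a density that is bounded away from zero on compact sets.

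The JSR condition implies SKEL, because $\boldsymbol\xi_t$ then follows an autoregression with coefficient matrices in a set whose JSR is below one (DMW, Lem. B.2). Plainly SKEL implies ZERO. Neither implication can be reversed, as the examples below show. ZERO does not follow from REG: the 'dangerous' border collisions of Hassouneh, Abed and Nusse (2004) have unbounded trajectories although both regimes are stable.

### 2.3 Attractors

By homogeneity, the skeleton at a nonzero value of the trend is determined by its restriction to $\mathbb H^\pm=\{s=\pm1\}$. A *trap* is a nonempty, bounded, relatively open subset $U$ of $\mathbb H^+$ or $\mathbb H^-$ such that $F(\overline U)\subset U$. Its *attractor* and its *cone* are

$$\mathcal A=\bigcap_{m\ge0}F^m(\overline U),\qquad\mathcal C=\{a\zeta:a>0,\ \zeta\in U\}.$$

Disjoint attractors have disjoint cones, since the limit points of an orbit in $U$ lie in $\mathcal A$. The steady state $\bar\zeta^\pm$ in $\mathbb H^\pm$ is always an attractor. We fix a small trap for it, on whose cone $\mathcal C_\pm$ all $k$ values of $y$ have sign $\pm$ (Lemma A.1).

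Consider a periodic orbit in $\mathbb H^\pm$ along which $y$ never vanishes. Its return map is locally affine, and we call the eigenvalues of its linear part on $\mathbb H^\pm$ the multipliers. The orbit is a *stable cycle* if all multipliers have modulus below one, in which case it is an attractor. It is an *unstable cycle* if some multiplier has modulus above one.

Both of our examples have $p=q=1$, $\mathbb Eu_t^2=1$ and

$$\Delta y_t=-\sum_{i=1}^{k-1}a_i\Delta y^+_{t-i}+u_t,\qquad a_i\ge0.$$

REG holds if $a(\mathfrak z)=1+\sum_ia_i\mathfrak z^i$ has its roots outside the unit circle. The skeleton is $y_t=s-\sum_ia_iy^+_{t-i}$. If $s\le0$, then $y_t\le0$ for $t\ge1$, and so $y_t=s$ for $t\ge k$. Thus ZERO holds, and it remains to consider $s=1$.

**Example 2.1** (SKEL holds but the JSR condition fails). Let $(a_1,a_2)=(\frac32,\frac34)$. The two matrices in DJ's condition act on $(\Delta y_t^+,\Delta y^+_{t-1})$ as

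$$A_+=\begin{bmatrix}-a_1&-a_2\\1&0\end{bmatrix},\qquad A_-=\begin{bmatrix}0&0\\1&0\end{bmatrix}.$$

Since $A_-A_+^2$ has the eigenvalue $a_1a_2=\frac98$, the JSR exceeds one.

When $s=1$, $v_t=y_t^+$ satisfies $v_t=[1-\frac32v_{t-1}-\frac34v_{t-2}]_+\in[0,1]$. The uncensored recursion has characteristic roots $\frac{\sqrt3}2e^{\pm5\pi \mathrm i/6}$. Its solutions therefore converge, and satisfy $v_{t+6}=\frac7{16}-\frac{27}{64}v_t$, a map that sends $[0,1]$ into itself. Suppose that $v_t=0$ for some $t\ge2$, so that $b=v_{t+1}\in[\frac14,1]$.

- If $b\in[\frac13,\frac23]$, the uncensored recursion gives the six values $0$, $b$, $1-\frac32b$, $\frac32b-\frac12$, $1-\frac98b$, $\frac9{16}b-\frac18$. All lie in $[0,1]$, so the censoring never binds again.
- If $b<\frac13$, then $v_{t+3}=0$ and $v_{t+4}=\frac14+\frac98b\in[\frac13,\frac23]$, which leads to the first case.
- If $b>\frac23$, then $v_{t+2}=0$ and $v_{t+3}=1-\frac34b<\frac12$, which leads to one of the first two cases.

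Hence SKEL holds. ∎

**Example 2.2** (ZERO holds but SKEL fails). Model (1.1) has $a(\mathfrak z)=(1+\frac34\mathfrak z)^3$. When $s=1$, its skeleton has the steady state $y=\frac{64}{343}$, and also the cycle

$$(y_1,y_2,y_3)=\big(\tfrac{64}{91},-\tfrac{53}{91},-\tfrac{17}{91}\big).$$

The only nonzero multiplier of this cycle is $-\frac{27}{64}$, so it is stable. The cycle survives small changes to the short-run coefficients of either regime, as does ZERO, by (C.1) below. Adjoining the equation $x_t=y_{t-1}+u_{2t}$ gives a bivariate example with $r=1$, in which $x_t-y_t$ inherits the cycle. ∎

## 3 Limit theory without the JSR condition

### 3.1 Fundamental ideas

When $|s_t|$ is large, the innovations are small relative to the state, and $\zeta_t/|s_t|$ nearly follows the skeleton. A process in the cone of an attractor should then stay there until the trend returns to the vicinity of zero. There the cones meet, and the innovations can move the process from one to another.

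To make this precise, we apply a discrete Tanaka formula to $|s_t|\mathbf 1\{\zeta_t\in\mathcal C\}$. The boundary term records entries to and exits from $\mathcal C$. An exit requires an innovation comparable to $|s_t|$, so exits contribute $O(n^{1/2})$ in total. Entries are hard to analyse directly, since they depend on the dynamics outside $\mathcal C$. But they all contribute with the same sign, and so the formula itself forces their total to be $O(n^{1/2})$. A ratio ergodic theorem then makes the boundary term proportional to the local time of the trend. No information on the attractor or its basin is needed.

### 3.2 An exact stability criterion

**Theorem 3.1.** *The following are equivalent.*

*(i) SKEL holds.*

*(ii) There exist $C<\infty$ and $\gamma\in(0,1)$ such that, for all initial values and all sequences of innovations,*

$$\|\boldsymbol\xi_t\|\le C\Big(\gamma^t\|\boldsymbol\xi_0\|+\sum_{i=1}^t\gamma^{t-i}\|u_i\|\Big).$$

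*(iii) When $u_t\sim N[0,\Sigma_u]$, $\sup_{t\ge0}\mathbb E\exp(a\|\boldsymbol\xi_t\|)<\infty$ for every $a>0$.*

### 3.3 Selection of attractors

Fix finitely many disjoint attractors $\{\mathcal A_j\}_{j\in\mathcal J}$, with cones $\mathcal C_j$. The family must include the two steady states, indexed by $j=\pm$, but need not be exhaustive. Complete the cones to a partition of $\mathbb S$ with the *residual cells*

$$\mathcal C_{0+}=\{s\ge0\}\setminus\bigcup_{j\in\mathcal J}\mathcal C_j,\qquad\mathcal C_{0-}=\{s<0\}\setminus\bigcup_{j\in\mathcal J}\mathcal C_j.$$

For each cell of the partition, let $\sigma_j=\pm1$ be the sign of $s$ on $\mathcal C_j$, and put

$$N_{j,t}=|s_t|\mathbf 1\{\zeta_t\in\mathcal C_j\}.$$

A *Walsh Brownian motion* $N=(N_j)$ with weights $(\kappa_j)$ is obtained by labelling the excursions of a reflected Brownian motion independently, with label $j$ having probability $\kappa_j$. The component $N_j$ equals the reflected motion on excursions labelled $j$, and is zero elsewhere (Barlow, Pitman and Yor, 1989a).

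**Theorem 3.2.** *Suppose ZERO and DEN hold. Then there exist weights $\kappa_j\ge0$, which do not depend on the initial values and sum to $\frac12$ over the cells of each sign, such that:*

*(i) on $D[0,1]$,*

$$n^{-1/2}\big((N_{j,\lfloor n\lambda\rfloor})_j,\ \psi_{\lfloor n\lambda\rfloor}\big)\rightsquigarrow(N(\lambda),W(\lambda)),\tag{3.1}$$

*where $N$ is a Walsh Brownian motion with these weights, $W_1=\sum_j\sigma_jN_j$, and $W_{-1}$ is independent of $N$;*

*(ii) $\kappa_j>0$ for every $j\in\mathcal J$;*

*(iii) for every $j\in\mathcal J$,*

$$\max_{t\le n}\mathbf 1\{\zeta_t\in\mathcal C_j\}\operatorname{dist}(\zeta_t,|s_t|\mathcal A_j)=o_p(n^{1/2}).$$

The weights are given by (B.2) below. We call an excursion *steady* if its label is $+$ or $-$, which occurs with probability

$$\kappa=\kappa_++\kappa_-\in(0,1].$$

By part (ii), $\kappa<1$ whenever the skeleton has an attractor disjoint from the steady states, however small its basin. Under SKEL, (3.1) holds without DEN, with $N_\pm=[\pm W_1]_+$ and $\kappa=1$ (Lemma A.5).

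### 3.4 LLN for intermittently cointegrated processes

Let $T_j(\lambda)=\int_0^\lambda\mathbf 1\{N_j(\mu)>0\}\,\mathrm d\mu$.

**Theorem 3.3.** *Suppose that either SKEL holds, or ZERO and DEN hold.*

*(i) If $g$ is continuous and vanishes at infinity, then jointly with (3.1),*

$$\frac1n\sum_{t=1}^{\lfloor n\lambda\rfloor}g(\boldsymbol\xi_t)\mathbf 1^\pm(y_t)\begin{bmatrix}1\\n^{-1/2}z_t\end{bmatrix}\rightsquigarrow\mathbb Eg(\boldsymbol\xi_0^\pm)\int_0^\lambda\begin{bmatrix}1\\Z(\mu)\end{bmatrix}\mathrm dT_\pm(\mu).\tag{3.2}$$

*Under SKEL, this holds for all continuous $g$ with $|g(w)|\le C(1+\|w\|^2)$.*

*(ii) If $\kappa=1$, then (2.5) holds.*

*(iii) If $\kappa<1$, then $n^{-2}\sum_{t\le n}\|\Delta z_t\|^2$ is bounded away from zero in probability, and $n^{-1/2}z_{\lfloor n\lambda\rfloor}$ is not tight, even in the Skorokhod topology. The limiting fraction of time in equilibrium has the distribution*

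$$\mathbb P\{T_+(1)+T_-(1)\le v\}=\frac2\pi\arctan\Big(\frac{1-\kappa}\kappa\sqrt{\frac v{1-v}}\Big),\qquad v\in(0,1).\tag{3.3}$$

Under SKEL, (3.2) is the conclusion of DJ's LLN for the equilibrium errors. In general, their approximation holds on the steady excursions and fails on all the others.

The criterion $\kappa=1$ can be stated deterministically when the skeleton has simple dynamics. An *$\epsilon$-chain* is a sequence with $\|\zeta^{(i+1)}-F(\zeta^{(i)})\|<\epsilon$. A point of $\mathbb H^\pm$ is *chain recurrent* if, for every $\epsilon>0$, a nontrivial $\epsilon$-chain in $\mathbb H^\pm$ leads from it to itself.

**Proposition 3.1.** *Suppose ZERO and DEN hold, and that the chain recurrent points outside $\bigcup_{j\in\mathcal J}\mathcal A_j$ form finitely many unstable cycles. Then $\kappa_{0+}=\kappa_{0-}=0$. In particular, if the chain recurrent set consists of finitely many stable or unstable cycles, then (2.5) holds if and only if the two steady states are the only stable cycles.*

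## 4 Inference on common trends

For a series $w_t$ and a set $I$ of consecutive dates, let $\bar w_t$ be the deviation of $w_t$ from its mean over $I$, and define

$$\mathbf A=\sum_{t\in I}\bar w_t\bar w_t^\top,\qquad\mathbf B=\sum_{t\in I}\Big(\sum_{i\in I,\,i\le t}\bar w_i\Big)\Big(\sum_{i\in I,\,i\le t}\bar w_i\Big)^\top.$$

The statistic of Breitung (2002), denoted $\Lambda_l(w;I)$, is $|I|^2$ times the sum of the $l$ smallest roots of $\det(\mu\mathbf B-\mathbf A)=0$. For a continuous process $H$ on $[0,1]$, put $\bar H=H-\int_0^1H$, $\tilde H(\lambda)=\int_0^\lambda\bar H$ and

$$\mathcal T(H)=\operatorname{tr}\Big[\int_0^1\bar H\bar H^\top\Big(\int_0^1\tilde H\tilde H^\top\Big)^{-1}\Big].$$

### 4.1 The modified Breitung test

DJ reject the null of $q_0$ common trends for large values of $\mathrm{MB}_{n,q_0}=\Lambda_{q_0+1}(z^*;\{1,\dots,n\})$. Let $W^*=([W_1]_+,[W_1]_-,W_{-1}^\top)^\top$.

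**Theorem 4.1.** *(i) Under SKEL, $\mathrm{MB}_{n,q}\rightsquigarrow\mathcal T(W^*)$, and $\mathrm{MB}_{n,q_0}\to_p\infty$ for $q_0>q$.*

*(ii) For every $v<\infty$ and $\epsilon>0$, there is a Gaussian model with $p=q=2$, satisfying REG and ZERO, for which*

$$\liminf_{n\to\infty}\mathbb P\{\mathrm{MB}_{n,2}>v\}\ge1-\epsilon.$$

Thus DJ's critical values remain correct beyond the JSR condition. But no finite critical value controls size once cycles are allowed.

### 4.2 A test based on spells

The steady excursions can be recognised from the data. Since each regime is stable, the process can stay far from equilibrium only by crossing the threshold repeatedly.

Define a *spell* to be a maximal set of consecutive dates in $\{1,\dots,n\}$ on which $y_t$ has one sign. It is *complete* if it contains neither $1$ nor $n$. For fixed $K\ge1$, let $I_1,\dots,I_K$ be the $K$ longest complete spells, and set

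$$\mathrm{SP}_{n,q_0}=\sum_{i=1}^K\Lambda_{q_0}(z;I_i),$$

with $\mathrm{SP}_{n,q_0}=0$ if there are fewer than $K$. Let $E_1,\dots,E_K$ be independent copies of the $q$-dimensional process formed by a standard Brownian excursion and an independent $(q-1)$-dimensional standard Brownian motion.

**Theorem 4.2.** *Suppose that either SKEL holds, or ZERO and DEN hold. Then*

$$\mathrm{SP}_{n,q}\rightsquigarrow\sum_{i=1}^K\mathcal T(E_i),$$

*and $\mathrm{SP}_{n,q_0}\to_p\infty$ for $q_0>q$.*

The null limit depends only on $q$ and $K$. The test requires no knowledge of the attractors, their weights, or the lag order.

## 5 Conclusion

Stability of each regime does not make a CKSVAR cointegrated, even if the process grows no faster than its trend. Convergence of the skeleton is sufficient. Any further attractor makes cointegration intermittent, but the number of common trends can still be tested on spells.

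We have assumed fixed initial values and no deterministic trends, and we give no limit theory for the case in which ZERO fails. The weights $\kappa_j$ are not obtained in closed form. The spell test discards part of the sample, and its finite-sample performance has not been examined.

## Appendix A: Auxiliary lemmas

We use three known results.

**(R) Ratio ergodic theorem** (Meyn and Tweedie, 2009, Thms 10.0.1 and 17.3.2). A Harris recurrent chain $V_t$ has a σ-finite invariant measure $\nu$, unique up to scale. If $f,g\in L^1(\nu)$ and $\nu(g)\neq0$, then $\sum_{t\le n}f(V_t)/\sum_{t\le n}g(V_t)\to\nu(f)/\nu(g)$ a.s., from every initial state.

**(W) Characterisation of Walsh's motion** (Barlow, Pitman and Yor, 1989a, in the form given by Pavlyukevich and Pilipenko, 2024, Thm 2.2). Let $N_j\ge0$ and $L$ be continuous and start from zero, with $N_iN_j=0$ for $i\ne j$. Suppose that $L$ is nondecreasing and increases only on $\{N=0\}$, and that this set is Lebesgue null. Let $\kappa_j>0$ sum to one. If each $N_j-\kappa_jL$ is a square integrable martingale with quadratic variation $\int_0^\lambda\mathbf 1\{N_j>0\}$, then $N$ is a Walsh Brownian motion with weights $(\kappa_j)$.

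**(E) Generalised eigenvalues** (DJ, proof of Prop. 3.1). Suppose that positive semidefinite matrices satisfy $\mathbb A_n\rightsquigarrow\operatorname{diag}(A,\Omega)$ and $\mathbb B_n\rightsquigarrow\operatorname{diag}(B,0)$ jointly, where $A$ and $B$ are $l\times l$, and $A$, $B$ and $\Omega$ are a.s. positive definite. Then the sum of the $l$ smallest roots of $\det(\mu\mathbb B_n-\mathbb A_n)=0$ converges weakly to $\operatorname{tr}(AB^{-1})$, and the other roots diverge in probability.

Let $d(\zeta)=\big\|\zeta-|s(\zeta)|\bar\zeta^{\operatorname{sgn}s(\zeta)}\big\|$ be the distance from $\zeta$ to the steady state with the same trend.

**Lemma A.1.** *(i) Each of $d(\zeta_t)$, $\|\boldsymbol\xi_t\|$ and $\max_{0\le i<k}\|z_{t-i}-\bar z(\psi_t)\|$ is bounded by a constant multiple of each of the others.*

*(ii) For some $\gamma<1$, $\|\Xi_\pm F_\pm^t\|\le C\gamma^t$. The point $\bar\zeta^\pm$ is the attractor of a trap on whose cone $\mathcal C_\pm$ all $k$ values of $y$ have sign $\pm$, and $d\circ F^t\le C\gamma^td$. Outside $\mathcal C_+\cup\mathcal C_-$, we have $d\ge c|s|$.*

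With $\gamma<1$ sufficiently close to one, put $R_t=1+\sum_{j\ge0}\gamma^j\|u_{t-j}\|$. This process is stationary with $2+\delta$ moments, so $\max_{0\le t\le n}R_t=o_p(n^{1/2})$.

**Lemma A.2.** *(i) SKEL implies the bound in Theorem 3.1(ii).*

*(ii) Under ZERO, $\|\zeta_t\|\le C(|s_t|+R_t)$ for $t\ge0$.*

*(iii) Under ZERO, if $0\le a\le t$ and $y$ has sign $\pm$ at dates $a-k+1,\dots,t$, then*

$$\|\boldsymbol\xi_t-\boldsymbol\xi_t^\pm\|\le C\gamma^{t-a}(|s_a|+R_a).$$

For $j\in\mathcal J$, with trap $U_j$, the compact set $F(\overline U_j)$ lies in the open cone $\mathcal C_j$. By homogeneity, there is an $\eta>0$, with $\eta\|\vartheta\|\le\frac12$, such that for all $j\in\mathcal J$,

$$\zeta\in\mathcal C_j\ \text{ and }\ \|u\|<\eta|s(\zeta)|\implies F(\zeta)+Qu\in\mathcal C_j.\tag{A.1}$$

Define the following functions of $V_t=(\zeta_{t-1},u_t)$:

$$\varrho_t=\|u_t\|\mathbf 1\{\|u_t\|\ge\eta|s_{t-1}|\},\qquad\ell_t=2|s_t|\mathbf 1\{\operatorname{sgn}s_t\ne\operatorname{sgn}s_{t-1}\}.$$

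Then $0\le\ell_t\le C\varrho_t$, and with $L_t=\sum_{i\le t}\ell_i$,

$$|s_t|=|s_0|+\sum_{i=1}^t\operatorname{sgn}(s_{i-1})\varepsilon_i+L_t.\tag{A.2}$$

**Lemma A.3.** *Suppose ZERO and DEN hold. Then:*

*(i) $\mathbb E\sum_{t\le n}\varrho_t\le Cn^{1/2}$, and $n^{-1/2}L_n$ is bounded away from zero in probability;*

*(ii) $V_t$ is Harris recurrent, and its invariant measure $\nu$ is positive on sets of positive Lebesgue measure;*

*(iii) $0<\nu(\ell)<\infty$, and if $\mathbb E\sum_{t\le n}|f(V_t)|=O(n^{1/2})$, then $f\in L^1(\nu)$ and*

$$L_n^{-1}\sum_{t\le n}f(V_t)\to\nu(f)/\nu(\ell)\quad\text{a.s.}$$

**Lemma A.4.** *(i) If $\{g_t\}$ is uniformly integrable, then $n^{-1}\sum_{t\le n}\mathbb E|g_t|\mathbf 1\{|s_t|<\epsilon n^{1/2}\}\to0$ as $n\to\infty$ and then $\epsilon\to0$.*

*(ii) If $\{g_t\}$ is stationary, ergodic and integrable, and $H_n$ converges weakly to a continuous process, then $n^{-1}\sum_{t\le n\lambda}(g_t-\mathbb Eg_0)H_n(t/n)\to_p0$ uniformly in $\lambda\in[0,1]$.*

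**Lemma A.5.** *Under SKEL, (3.1) holds with $N_\pm=[\pm W_1]_+$. Moreover, whenever ZERO and (3.1) hold, the following are true w.p.a.1, for each $\epsilon>0$, at all dates $t\le n$ with $|s_t|\ge\epsilon n^{1/2}$. Here $h_n=\lceil\log^2n\rceil$.*

*(i) If $\zeta_t\in\mathcal C_\pm$, then $y_t$ has sign $\pm$ and $\|\boldsymbol\xi_t-\boldsymbol\xi_t^\pm\|\le n^{-1}$.*

*(ii) If $\zeta_t\notin\mathcal C_+\cup\mathcal C_-$, then $\|\boldsymbol\xi_t\|\ge c\epsilon n^{1/2}$, and $y$ takes both signs between dates $t-h_n-k$ and $t$.*

## Appendix B: Proofs of main results

### B.1 Proof of Theorem 3.1

Lemma A.2(i) shows that (i) implies (ii). Jensen's inequality, with weights $(1-\gamma)\gamma^j$, gives

$$\mathbb E\exp\Big(a\sum_{j\ge0}\gamma^j\|u_{-j}\|\Big)\le\mathbb E\exp\big(a\|u_0\|/(1-\gamma)\big),$$

so (ii) implies (iii).

Suppose now that SKEL fails. Let $v_t$ be a noise-free solution of (2.1), with stacked form $\mathbf v_t$, such that $\boldsymbol\xi(\mathbf v_t)\not\to0$. Put $b_\tau=\max\{1,\|\mathbf v_0\|,\dots,\|\mathbf v_\tau\|\}$. Since $\psi$ is constant along this solution, Lemma A.1(i) gives $\|\mathbf v_t\|\le C(1+\|\boldsymbol\xi(\mathbf v_t)\|)$. Hence there is an $\epsilon>0$ such that $\|\boldsymbol\xi(\mathbf v_\tau)\|\ge\epsilon b_\tau$ for infinitely many $\tau$. (If $b_\tau$ is unbounded, take the dates at which it increases.)

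For such a $\tau$, define the target path $z_t^\circ=[t]_+v_t/b_\tau$ for $-k<t\le\tau$. For $1\le t\le\tau$, the vectors $\mathbf z^\circ_{t-1}$ and $\mathbf z_t^\circ$ are within $k$ of $t\mathbf v_{t-1}/b_\tau$ and $t\mathbf v_t/b_\tau$ respectively. By homogeneity, $z_t^\circ-\sum_i\Phi_i(z^\circ_{t-i})^*$ is therefore bounded, uniformly in $t$ and $\tau$.

Suppose $\|z_i-z_i^\circ\|\le1$ for $1\le i<t$. Then $\|z_t-z_t^\circ\|\le1$ whenever $u_t$ falls in a certain unit ball with bounded centre, an event of conditional probability at least $c$. Consequently

$$\mathbb P\{\|\boldsymbol\xi_\tau\|\ge\epsilon\tau-C\}\ge c^\tau$$

for infinitely many $\tau$, and (iii) fails for $a>\epsilon^{-1}\log(1/c)$. ∎

### B.2 Proof of Theorem 3.2

**Step 1: a Tanaka formula for each cell.** Define

$$M_{j,t}=\sigma_j\sum_{i=1}^t\mathbf 1\{\zeta_{i-1}\in\mathcal C_j\}\varepsilon_i,\qquad D_{j,t}=\sigma_js_t\big(\mathbf 1\{\zeta_t\in\mathcal C_j\}-\mathbf 1\{\zeta_{t-1}\in\mathcal C_j\}\big).$$

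Then $M_j$ is a martingale, $D_{j,t}$ is a function of $V_t$, and

$$N_{j,t}=N_{j,0}+M_{j,t}+\sum_{i=1}^tD_{j,i}.\tag{B.1}$$

Let $j\in\mathcal J$. At an entry to $\mathcal C_j$, we have $D_{j,t}=|s_t|\ge0$. At an exit, (A.1) implies $\|u_t\|\ge\eta|s_{t-1}|$, and so $|D_{j,t}|=|s_t|\le C\varrho_t$. Thus $|D_{j,t}|\le D_{j,t}+2C\varrho_t$ in all cases. By (B.1) and Lemma A.3(i),

$$\mathbb E\sum_{t\le n}|D_{j,t}|\le\mathbb E|s_n|+2C\,\mathbb E\sum_{t\le n}\varrho_t=O(n^{1/2}).$$

The sum of $D_{j,t}$ over the cells of either sign is $\ell_t/2$, so this bound extends to the residual cells. By Lemma A.3(iii), we may define

$$\kappa_j=\nu(D_j)/\nu(\ell).\tag{B.2}$$

These numbers sum to $\frac12$ for each sign, and $\sum_{i\le t}D_{j,i}-\kappa_jL_t=o(L_t)$ a.s. Since $L_t$ is nondecreasing and $L_n=O_p(n^{1/2})$,

$$\max_{t\le n}|N_{j,t}-M_{j,t}-\kappa_jL_t|=o_p(n^{1/2}).\tag{B.3}$$

**Step 2: identification of the limit.** We work on $[0,\infty)$, with uniform convergence on compacts. Burkholder's inequality gives $\mathbb E|M_{j,t}-M_{j,t'}|^{2+\delta}\le C|t-t'|^{1+\delta/2}$. So $n^{-1/2}M_{j,\lfloor n\lambda\rfloor}$ is tight, has continuous limits, and has uniformly integrable squares. By (A.2) and (B.3), the rescaled $L$ and $N_j$ are also tight with continuous limits.

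Let $(N,M,L,W)$ be a subsequential limit. Then $N_j=M_j+\kappa_jL\ge0$, $N_iN_j=0$ for $i\ne j$, and $\sum_j\sigma_jN_j=W_1$. The process $L$ is nondecreasing. It is constant on excursions of $W_1$, because $\ell_t=0$ unless $s_t$ changes sign.

The zero set of $W_1$ is Lebesgue null, and so $n^{-1}\sum_{i\le n\lambda}\mathbf 1\{\zeta_{i-1}\in\mathcal C_j\}$ converges jointly to $T_j(\lambda)$. By uniform integrability, $M_j$, $M_j^2-T_j$, $M_jW_{-1}$, $W$ and $WW^\top-\lambda I_q$ are martingales in the joint filtration.

In particular, $\kappa_j\mathbb EL(1)=\mathbb EN_j(1)\ge0$ and $\mathbb EL(1)=\mathbb E|W_1(1)|>0$, so $\kappa_j\ge0$. If $\kappa_j=0$, then $N_j$ is a nonnegative martingale started at zero, and vanishes. Applying (W) to the other components identifies $N$.

**Step 3: independence.** For a deterministic step function $f$ with compact support, let $\mathcal E_f=\exp(\int f^\top\mathrm dW_{-1}-\frac12\int\|f\|^2)$. Since $\langle M_j,W_{-1}\rangle=0$, Girsanov's theorem shows that the conditions of (W) also hold under the measure $\mathcal E_f\cdot\mathbb P$. Hence $\mathbb E[\Psi(N)\mathcal E_f]=\mathbb E\Psi(N)$ for bounded measurable $\Psi$. The variables $\mathcal E_f$ span a dense subspace of $L^2(\sigma(W_{-1}))$, so $N$ and $W_{-1}$ are independent. This determines the limit law, and proves (i).

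**Step 4: positivity of the weights.** Fix $j\in\mathcal J$. For large $b$, define

$$f(v)=v-b^{\delta/2}v^{1-\delta/2},\qquad\varphi(\zeta)=[f(|s(\zeta)|)]_+\mathbf 1\{\zeta\in\mathcal C_j\},$$

and let $h(\zeta)=\mathbb E\varphi(F(\zeta)+Qu_1)-\varphi(\zeta)$. Clearly $h\ge0$ wherever $\varphi=0$.

Otherwise $\zeta\in\mathcal C_j$ and $v=|s(\zeta)|>b$, so that $0\le f'(v)\le1$. On $A=\{\|u_1\|<\eta v\}$ we have $|\varepsilon_1|\le v/2$. By (A.1) and Taylor's theorem,

$$\varphi(F(\zeta)+Qu_1)\ge\mathbf 1_A\big[f(v)+\sigma_jf'(v)\varepsilon_1+cb^{\delta/2}v^{-1-\delta/2}\varepsilon_1^2\big].$$

Since $v\mathbb P(A^c)+\mathbb E|\varepsilon_1|\mathbf 1_{A^c}\le Cv^{-1-\delta}$, it follows that

$$h(\zeta)\ge cb^{\delta/2}v^{-1-\delta/2}\,\mathbb E\varepsilon_1^2\mathbf 1_A-Cv^{-1-\delta}>0$$

for all $v>b$, once $b$ is large enough. Thus $h\ge0$ everywhere, and $h>0$ on a nonempty open set, whence $\nu(h)>0$. Moreover,

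$$\mathbb E\sum_{t\le n}h(\zeta_{t-1})\le\mathbb E\varphi(\zeta_n)\le\mathbb EN_{j,n}=O(n^{1/2}).$$

By Lemma A.3, $n^{-1/2}\sum_{t\le n}h(\zeta_{t-1})$ is bounded away from zero in probability. Therefore $\kappa_j\mathbb EL(1)=\lim n^{-1/2}\mathbb EN_{j,n}>0$, which proves (ii).

**Step 5: proximity to the attractor.** Given $\epsilon>0$, choose $m$ so that $F^m(\overline U_j)$ lies within $\epsilon$ of $\mathcal A_j$. By (i), w.p.a.1 every $t\le n$ with $N_{j,t}\ge\epsilon n^{1/2}$ has $\zeta_{t-m}\in\mathcal C_j$. Since $F$ is Lipschitz, at these dates

$$\operatorname{dist}(\zeta_t,|s_t|\mathcal A_j)\le\epsilon|s_t|+C_m\max_{1\le i\le n}\|u_i\|.$$

At the other dates with $\zeta_t\in\mathcal C_j$, the distance is at most $C\epsilon n^{1/2}$, because $U_j$ is bounded. Letting $\epsilon\to0$ proves (iii). ∎

### B.3 Proof of Theorem 3.3

**(i)** By Lemmas A.1(i) and A.2(ii), $\max_{t\le n}\|z_t\|=O_p(n^{1/2})$. The variables $g(\boldsymbol\xi_t)$ are uniformly integrable, being bounded or, under SKEL, dominated by $CR_t^2$. So are the $g(\boldsymbol\xi_t^\pm)$. By Lemma A.4(i), dates with $|s_t|<\epsilon n^{1/2}$ may therefore be neglected.

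Among the remaining dates, those outside $\mathcal C_+\cup\mathcal C_-$ contribute $o_p(1)$ if $g$ vanishes at infinity, by Lemma A.5(ii). Under SKEL, w.p.a.1 there are no such dates. At the dates in $\mathcal C_\pm$, Lemmas A.5(i) and A.1(i) allow us to replace $z_t$ by $\bar z(\psi_t)$. We may also replace $g(\boldsymbol\xi_t)$ by $g(\boldsymbol\xi_t^\pm)$, since dominated convergence gives

$$\mathbb E\sup_{\|w\|\le1/n}|g(\boldsymbol\xi_0^\pm+w)-g(\boldsymbol\xi_0^\pm)|\to0.$$

Up to terms that are negligible as $n\to\infty$ and then $\epsilon\to0$, the left side of (3.2) is thus

$$\frac1n\sum_{t\le n\lambda}g(\boldsymbol\xi_t^\pm)\min\Big\{1,\frac{N_{\pm,t}}{\epsilon n^{1/2}}\Big\}\begin{bmatrix}1\\\bar z(n^{-1/2}\psi_t)\end{bmatrix}.$$

Now apply Lemma A.4(ii) and (3.1), and let $\epsilon\to0$.

**(ii)** If $\kappa=1$, then w.p.a.1 every date with $|s_t|\ge\epsilon n^{1/2}$ has $\zeta_t\in\mathcal C_+\cup\mathcal C_-$, and so $\|\boldsymbol\xi_t\|\le CR_t$ by Lemma A.5(i). At the other dates, Lemma A.2(ii) gives $\|\boldsymbol\xi_t\|\le C(\epsilon n^{1/2}+R_t)$. Hence $\max_{t\le n}\|\boldsymbol\xi_t\|=o_p(n^{1/2})$, and Lemma A.1(i) yields (2.5).

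**(iii)** Since $\alpha$ has full column rank, (2.3) and Lemma A.1 give

$$c\sum_{j\ne\pm}N_{j,t}\le\|\boldsymbol\xi_t\|\le C\Big(\|u_{t+1}\|+\sum_{i=0}^{k-1}\|\Delta z_{t+1-i}\|\Big).$$

When $\kappa<1$, the process $\sum_{j\ne\pm}N_j$ is a.s. positive on some subinterval of $[0,1]$. Squaring and summing proves the first claim. It also follows that, with probability bounded away from zero, $n^{-1/2}z_{\lfloor n\lambda\rfloor}$ has at least $cn$ jumps of size at least $c$. This precludes tightness.

Finally, $T_+(1)+T_-(1)$ is the time occupied by excursions that are selected independently with probability $\kappa$. Its law is (3.3), by Lamperti (1958) and Barlow, Pitman and Yor (1989b). ∎

### B.4 Proof of Proposition 3.1

Suppose $\kappa_{0+}>0$; the other sign is treated identically. By (3.1), for some $\epsilon>0$ and all large $n$, there is with probability at least $\epsilon$ a block of $\epsilon n$ consecutive dates on which $\zeta_t\in\mathcal C_{0+}$ and $s_t\ge\epsilon n^{1/2}$. By Lemma A.2(ii), w.p.a.1 we have $\max_{t\le n}\|\zeta_t\|\le n$, and on this block the points $\zeta_t/s_t$ lie in a fixed compact set $\mathcal K\subset\mathbb H^+\setminus\bigcup_jU_j$. They form an $\epsilon_n$-chain, with $\epsilon_n=o_p(1)$.

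A point that is not chain recurrent has a neighbourhood that sufficiently fine chains visit at most once. Otherwise, replacing the two visits by the point itself would give arbitrarily fine chains from it to itself. By compactness, our chain therefore spends a bounded number of dates outside any given neighbourhood of the unstable cycles. If that neighbourhood is small, consecutive terms within it lie near consecutive points of one cycle. Hence $y_t$ follows the sign pattern of an unstable cycle for at least $cn$ consecutive dates.

Let $m\ge k$ be a multiple of the period of that cycle. While its sign pattern is followed, from a given phase, $\zeta_{t+m}=A\zeta_t+\tilde u_t$. Here $A$ is a fixed matrix, and $\tilde u_t$ is a linear function of $u_{t+1},\dots,u_{t+m}$. This function maps onto $\mathbb S$, because the last $k$ innovations can place $\mathbf z_{t+m}$ anywhere. The matrix $A$ has a (possibly complex) left eigenvector $a$ with eigenvalue $|\mu|>1$. If the pattern lasts for $mh_n$ periods, then

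$$\mu^{1-h_n}a^\top\zeta_{t+mh_n}=\mu a^\top\zeta_t+\sum_{i=0}^{h_n-1}\mu^{-i}a^\top\tilde u_{t+im}.$$

The bound $\|\zeta_{t+mh_n}\|\le n$ confines $a^\top\tilde u_t$ to a disc of radius $Cn|\mu|^{-h_n}\to0$, whose centre is independent of $\tilde u_t$. The law of $a^\top\tilde u_t$ has no atoms, so for large $n$ this has probability at most $\frac12$, conditionally on the past.

Iterating, and summing over starting dates, cycles and phases, bounds the probability of our block by $Cn2^{-\lfloor cn/(mh_n)\rfloor}+o(1)\to0$. This is a contradiction. The last claim follows from Theorems 3.2(ii) and 3.3, with $\mathcal J$ indexing the stable cycles. ∎

### B.5 Proof of Theorem 4.1

**(i)** Apply to $z_t^*$ the linear map with components

$$n^{-1/2}y_t^+/\omega^+,\qquad n^{-1/2}y_t^-/\omega^-,\qquad n^{-1/2}(\alpha_\perp^\top\Gamma^*z_t^*)_{-1},\qquad\xi_t.$$

A vector in its kernel has $y^\pm=0$ and $x=\beta_{x,\perp}b$, where the last $q-1$ elements of $G^+(0,b^\top)^\top$ vanish. The first element also vanishes, since $e_1^\top G^+=e_1^\top/\omega^+$, and so $b=0$. The map is thus nonsingular, and leaves the statistic unchanged.

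By (2.5), the first $q+1$ components converge to $W^*$. By (3.2), the averaged partial sums of $\xi_t$ vanish in the limit, as do its sample covariances with those components. Its sample variance converges to $\Omega^+T_+(1)+\Omega^-T_-(1)$, where $\Omega^\pm$ is the variance of the first $r$ elements of $\boldsymbol\xi_0^\pm$. The leading term of (2.6) shows that $\Omega^\pm\ge\beta^{\pm\top}\Sigma_u\beta^\pm>0$. The two matrices in $\mathcal T(W^*)$ are a.s. positive definite (DJ, Lem. A.5). Now apply (E) to $n^{-1}\mathbf A$ and $n^{-3}\mathbf B$.

**(ii)** Take zero initial values and $u_t\sim N[0,I_2]$. Let $y_t$ follow (1.1), driven by $u_{1t}$, and let

$$\Delta x_t=b(\Delta y_{t-1}-\Delta y_{t-2})+u_{2t}.$$

For every $b>0$, this triangular system satisfies REG and ZERO, with $q=2$. We have $x_t=b\Delta y_{t-1}+S_t$, where $S_t=\sum_{i\le t}u_{2i}$, and neither $y_t$ nor $S_t$ depends on $b$.

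The largest generalised eigenvalue dominates every Rayleigh quotient, so

$$\mathrm{MB}_{n,2}\ge\frac{n^{-2}\mathbf A_{xx}}{n^{-4}\mathbf B_{xx}}.$$

Since $\max_{t\le n}|y_t|=O_p(n^{1/2})$, the partial sums of the demeaned $\Delta y_{t-1}$ are $O_p(n^{1/2})$. Hence the denominator has a finite weak limit that does not depend on $b$. Also,

$$(n^{-2}\mathbf A_{xx})^{1/2}\ge b\Big(n^{-2}\sum_{t\le n}(\Delta y_t)^2\Big)^{1/2}-\Big(n^{-2}\sum_{t\le n}S_t^2\Big)^{1/2}-o_p(1).$$

By Example 2.2 and Theorems 3.2(ii) and 3.3(iii), the coefficient on $b$ is bounded away from zero in probability. The second term is $O_p(1)$. It suffices to take $b$ large. ∎

### B.6 Proof of Theorem 4.2

**Step 1: convergence of spells.** Pass to a Skorokhod representation in which (3.1) holds a.s., and the conclusions of Lemma A.5 hold eventually for each rational $\epsilon>0$. Rescale dates by $n$. By Lemma A.5(i), each compact subinterval of a steady excursion in $[0,1]$ is eventually covered by a single spell.

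Conversely, suppose that a subsequence of spells converges to $[a,b]$, with $a<b$. By Lemma A.5(ii), $(a,b)$ meets only steady excursions. Nor can it contain a zero of $W_1$. Indeed, every neighbourhood of a zero contains infinitely many excursions, and hence a.s. contains steady excursions of both signs, because $\kappa_\pm>0$. Thus $(a,b)$ lies within one steady excursion. By the maximality of spells, it is the whole of that excursion within $(0,1)$.

If the excursion straddling time $1$ is steady, the corresponding spell contains $n$, and is not complete. The spells corresponding to the other steady excursions are eventually complete. These excursions are a.s. infinite in number and distinct in length. Therefore $I_1,\dots,I_K$ converge to the $K$ longest steady excursion intervals contained in $(0,1)$.

**Step 2: the statistic on a spell.** Let $I$ be one of these spells, say a positive one, with limit $[a,b]$. Since $W_1(a)=0$, the trend is $o_p(n^{1/2})$ at the first $k$ dates of $I$. Parts (ii) and (iii) of Lemma A.2 then give

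$$\sum_{t\in I}\|\boldsymbol\xi_t-\boldsymbol\xi_t^+\|^2=o_p(n).\tag{B.4}$$

In particular, $\max_{t\in I}\|\boldsymbol\xi_t\|=o_p(n^{1/2})$.

Transform $z_t$ to $(|I|^{-1/2}\alpha_\perp^\top\Gamma^+z_t,\ \beta^{+\top}z_t)$. This map is nonsingular, because $G^+$ is. By (2.4), the first block, measured from its initial value and with $I$ rescaled to $[0,1]$, converges to

$$H(\lambda)=(b-a)^{-1/2}[W(a+(b-a)\lambda)-W(a)].$$

The second block equals $\xi_t$ on $I$. We use (B.4), the Cauchy–Schwarz inequality and Lemma A.4(ii), which is uniform in the endpoints of $I$. These show that the averaged partial sums of $\xi_t$ vanish in the limit, as does its sample covariance with the first block. They also show that its sample variance tends to $\Omega^+$.

**Step 3: the limit law.** Given the zero set of $W_1$, the normalised excursions of $|W_1|$ are independent standard Brownian excursions (Itô and McKean, 1965, Sec. 2.9). The $K$ intervals are determined by the zero set and the labels. They are disjoint, and $W_{-1}$ is independent of $N$. Hence the $K$ processes $H$ are distributed as $E_1,\dots,E_K$, up to the signs of their first elements, which do not affect $\mathcal T$.

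Each $H$ has quadratic variation $\lambda I_q$, so no nontrivial linear combination of its elements is constant. Both matrices in $\mathcal T(H)$ are therefore a.s. positive definite. Applying (E), with $l=q$, jointly to the $K$ spells proves both claims. ∎

## Appendix C: Proofs of auxiliary lemmas

**Proof of Lemma A.1.** (i) Each quantity is a norm of a continuous map of $\mathbf z_t$ that is linear on each of finitely many polyhedral cones. Each vanishes exactly at the steady states. Pass to $\ell^1$ norms, and subdivide the cones until all three functions are linear on each. It then suffices to compare the functions at the finitely many generators of these cones, where they are either all zero or all positive.

(ii) By REG.1, the companion matrix of $\Phi^\pm$ has the eigenvalue one with multiplicity $q$, and its other eigenvalues lie inside the unit circle. It fixes $\mathcal X$ pointwise. So one is a simple eigenvalue of $F_\pm$. Its right eigenvector is $\bar\zeta^\pm$, and its left eigenvector is the linear functional $s_\pm$ that agrees with $s$ near $\bar\zeta^\pm$.

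Thus $F_\pm$ is a contraction on $\ker s_\pm$, in a suitable norm. The first claim follows because $\Xi_\pm\bar\zeta^\pm=0$. Near $\bar\zeta^\pm$, all values of $y$ have sign $\pm$, and $\mathbb H^\pm$ coincides with $\bar\zeta^\pm+\ker s_\pm$. A small ball in that norm is the required trap. The remaining claims follow by homogeneity. ∎

**Proof of Lemma A.2.** Let $\mathcal K=\mathbb S$ under SKEL, and $\mathcal K=\{s=0\}$ under ZERO. By Lemma A.1, the set $\{\zeta\in\mathcal K\setminus(\mathcal C_+\cup\mathcal C_-):d(\zeta)=1\}$ is compact, and is covered by the open sets $\{d\circ F^t<\frac12\}$, $t\ge1$. By homogeneity and Lemma A.1(ii), every orbit in $\mathcal K$ therefore halves $d$ within a bounded number of steps. Also $d\circ F\le Cd$, since $F$ is Lipschitz, preserves $s$ and fixes the steady states. It follows that $d\circ F^t\le C\gamma^td$ on $\mathcal K$. Fix $m$ such that $d\circ F^m\le d/2$ on $\mathcal K$.

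(i) The Lipschitz property gives

$$d(\zeta_t)\le\tfrac12d(\zeta_{t-m})+C\sum_{i<m}\|u_{t-i}\|.$$

Iterate this, and use Lemma A.1(i).

(ii) On $\{s=0\}$ we have $d(\zeta)=\|\zeta\|$. Choose $v$ with $\vartheta^\top v=1$. For any $\zeta$, the point $\zeta-s(\zeta)Qv$ lies in $\{s=0\}$, and hence

$$\|F^m(\zeta)\|\le\tfrac12\|\zeta\|+C|s(\zeta)|.\tag{C.1}$$

Thus $\|\zeta_t\|\le\frac12\|\zeta_{t-m}\|+C|s_{t-m}|+C\sum_{i<m}\|u_{t-i}\|$. Iterate this, using $|s_{t-j}|\le|s_t|+C\sum_{i<j}\|u_{t-i}\|$.

(iii) The recursion is linear between dates $a$ and $t$, so

$$\boldsymbol\xi_t-\boldsymbol\xi_t^\pm=\Xi_\pm F_\pm^{t-a}\zeta_a-\sum_{j\ge t-a}\Xi_\pm F_\pm^jQu_{t-j}.$$

The bound follows from (ii) and Lemma A.1(ii). ∎

**Proof of Lemma A.3.** (i) The concentration inequality for sums of nondegenerate i.i.d. variables (Petrov, 1995, Ch. 2) states that

$$\sup_a\mathbb P\{\varepsilon_1+\dots+\varepsilon_t\in[a,a+1]\}\le C(1+t)^{-1/2}.\tag{C.2}$$

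The conditional mean of $\varrho_{t+1}$ is at most $Cw(s_t)$, where $w(v)=(1+|v|)^{-1-\delta}$. Summing (C.2) over unit intervals gives $\mathbb Ew(s_t)\le C(1+t)^{-1/2}$, which proves the first claim.

Since $|s_t|\ge0$ and $L_t$ is nondecreasing, (A.2) gives

$$L_n\ge\max_{t\le n}\Big(-\sum_{i\le t}\operatorname{sgn}(s_{i-1})\varepsilon_i\Big)-|s_0|.$$

By the martingale functional central limit theorem, $n^{-1/2}$ times the right side converges weakly to the maximum of a Brownian motion on $[0,1]$. This is a.s. positive.

(ii) For $\rho\ge1$, the same summation gives $\mathbb Ew(s_t)\mathbf 1\{|s_t|>\rho\}\le C\rho^{-\delta}(1+t)^{-1/2}$. Conditioning on $u_i$, and applying (C.2) to the other summands, gives $\mathbb Ew(s_t)\|u_i\|\le C(1+t)^{-1/2}$ for all $i\le t$. Hence $\mathbb Ew(s_t)R_t\le C(1+t)^{-1/2}$. By Lemma A.2(ii), $\|\zeta_t\|>\rho$ requires that $|s_t|$ or $R_t$ exceed $c\rho$. Therefore

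$$\mathbb E\sum_{t\le n}\ell_t\mathbf 1\{\|\zeta_{t-1}\|>\rho\}\le C\rho^{-\delta}n^{1/2}.$$

Put $\ell_t^\rho=\ell_t\mathbf 1\{\|\zeta_{t-1}\|\le\rho\}$. In view of (i), for each $\epsilon>0$ there are $\rho$ and $c$ such that

$$\liminf_{n\to\infty}\mathbb P\Big\{\sum_{t\le n}\ell_t^\rho\ge cn^{1/2}\Big\}\ge1-\epsilon.\tag{C.3}$$

It follows that, from any initial state, $\zeta_t$ a.s. visits some ball infinitely often.

The conditional density of $\mathbf z_{t+k}$ given $\mathbf z_t$ is a product of $k$ values of the density of $u_t$. By DEN, the $k$-step transition density of $\zeta_t$ is thus bounded away from zero on products of balls. By the conditional Borel–Cantelli lemma, $\zeta_t$ and $V_t$ a.s. visit any given set of positive Lebesgue measure infinitely often. Both chains are therefore Harris recurrent. The invariant measure of $V_t$ is $\nu=\nu_0\otimes\operatorname{law}(u_1)$, where $\nu_0$ is that of $\zeta_t$. The same density bound shows that $\nu_0$ is finite on balls, and positive on sets of positive Lebesgue measure.

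(iii) We have $0<\nu(\ell^\rho)<\infty$, since $\ell^\rho$ is positive on an open set and $\ell_t\le C\|u_t\|$. If $\nu(|f|)=\infty$, then applying (R) to integrable truncations of $|f|$ gives

$$\sum_{t\le n}|f(V_t)|\Big/\sum_{t\le n}\ell_t^\rho\to\infty\quad\text{a.s.}$$

The numerator is $O_p(n^{1/2})$, so this contradicts (C.3). Hence $f\in L^1(\nu)$. By (i), this applies in particular to $f=\ell$, and (R) gives the stated limit. ∎

**Proof of Lemma A.4.** (i) By (C.2), $n^{-1}\sum_{t\le n}\mathbb P\{|s_t|<\epsilon n^{1/2}\}\le C\epsilon+o(1)$. Uniform integrability gives the result.

(ii) Replace $H_n$ by its step function approximation on a fixed grid. The resulting sum is uniformly $o_p(1)$, by the ergodic theorem. The error is at most the modulus of continuity of $H_n$, multiplied by $n^{-1}\sum_{t\le n}|g_t-\mathbb Eg_0|=O_p(1)$. It is negligible as $n\to\infty$ and the grid is then refined. ∎

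**Proof of Lemma A.5.** Under SKEL, Lemmas A.1 and A.2(i) show that $|s_t|\le CR_t$ whenever $\zeta_t\notin\mathcal C_+\cup\mathcal C_-$. Hence $N_{\pm,t}=[\pm s_t]_++o_p(n^{1/2})$ uniformly in $t\le n$, and the other components are negligible. This proves the first claim.

Now suppose that ZERO and (3.1) hold. W.p.a.1, every date under consideration exceeds $h_n+k$. By Lemma A.2(iii), and since $\gamma^{h_n}$ decays faster than any power of $n$, w.p.a.1 we have, at all such dates,

$$y\text{ has sign }\pm\text{ at dates }t-h_n-k+1,\dots,t\implies\|\boldsymbol\xi_t-\boldsymbol\xi_t^\pm\|\le n^{-1}.\tag{C.4}$$

The limit in (3.1) is continuous. So w.p.a.1, $N_{\pm,t}\ge\epsilon n^{1/2}$ implies that $N_{\pm,i}>0$ for $t-h_n\le i\le t$. The premise of (C.4) then holds, which proves (i).

The lower bound in (ii) follows from Lemma A.1. If $y$ had only one sign over the stated dates, then (C.4) would give $\|\boldsymbol\xi_t\|\le C\max_{0\le i\le n}R_i=o_p(n^{1/2})$, contradicting that bound. ∎
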